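\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{A Weighted Energy Proof of the Truncation Error Bound\\
for Legendre-Moment Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A control for a linear ensemble can be designed on a finite truncation of its
Legendre-moment system. Ning, Cheng, Zhang, and Li bounded the resulting error
when the system matrix is bounded, Hermitian, and $b$-banded, and the truncation
retains all nonzero rows of the input matrix. We give a short proof of their
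bound, with the decay rate defined as in their appendix. The proof consists of
one matrix identity, Gr\"onwall's inequality, and variation of constants. It
uses no polynomial approximation, complex analysis, or spectral theory, and it
divides the two main terms of the bound by at least $2(b+2)$. We also include
short proofs of their controllability duality and truncation convergence
theorems for time-invariant systems with bounded coefficients.
\end{abstract}

\section{Introduction}

Ensemble control seeks a single input that steers a whole parameterized family
of dynamical systems. The problem arises, for instance, in pulse design for
inhomogeneous quantum systems \cite{LK}, and its linear version has been studied
by functional-analytic \cite{HS} and moment \cite{ZA} methods. Since the family
is a continuum, testing a control on finitely many members does not by itself
certify it. Ning, Cheng, Zhang, and Li \cite{NCZL} addressed this by expanding
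the state in Legendre polynomials. They showed that the resulting moment system
has the same controllability as the ensemble, and that its truncations converge.
Their analysis culminates in a computable error bound for controls designed on a
truncation of a Hermitian banded moment system \cite[Theorem~4.1]{NCZL}.

Existing proofs of bounds of this kind draw on approximation theory. The proof
in \cite{NCZL}, which follows Shao \cite{Shao}, applies the Benzi--Golub decay
theorem \cite{BG} three times and sums the resulting entrywise estimates. That
theorem rests in turn on Bernstein's theorem on polynomial approximation and on
the spectral theorem. Two shorter routes are known from numerical linear
algebra. One observes that truncation is exact on polynomials of low degree and
then approximates the exponential by such a polynomial \cite{Saad,CKM}. The
other, which is the closest to ours, writes the error as an integral of a
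residual and estimates the residual by a decay theorem \cite{Ye,WY}. Both still
need a polynomial approximation estimate and a way to transfer it to matrices.

In this paper, we prove the error bound of \cite{NCZL} without either
ingredient. We keep the residual integral, and control the residual by a
weighted norm of the truncated state. The weights are constant on blocks of
$b/2$ coordinates. With this choice, the Hermitian part of the weighted generator
is a linear combination of the truncated matrix and a copy of it with some signs
reversed. The triangle inequality then gives exactly the growth rate that
\cite{NCZL} obtains from the Bernstein ellipse. The hypotheses are those of
\cite{NCZL}. That paper gives two formulas for the decay rate, which agree for
$b=2$. We use the one in its appendix, and show in Remark~\ref{rem:rate} that
the other makes the bound false for $b=4$.

The individual devices are classical. Exponential weights go back to Combes and
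Thomas \cite{CT}, and weighted energy estimates for heat kernels on graphs appear
in \cite{Davies,BHY}. A recent application of the Combes--Thomas estimate to
matrix exponentials, through a contour integral, is \cite{BLPS}. In those
estimates on graphs the weighted generator is bounded entry by entry, so row sums
appear where we need the operator norm. Isolating diagonals of a matrix by
diagonal unitary conjugations is also standard \cite{Bhatia}. Our contribution
is to combine these devices in the identity \eqref{eq:identity}, which we have
not seen used for this purpose.

Section~\ref{sec:moments} sets up the moment system and proves the duality.
Section~\ref{sec:truncation} proves the convergence of truncations. These two
sections use standard arguments and make the account complete.
Section~\ref{sec:error} contains the new proof. It takes only notation from the
earlier sections and relies on no cited result.

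\section{Moment Representation of Linear Ensemble Systems}
\label{sec:moments}

We study the time-invariant ensemble
\begin{equation}\label{eq:ensemble}
  \frac{\dd}{\dd t}x(t,\beta)=A(\beta)x(t,\beta)+B(\beta)u(t),
  \qquad \beta\in[-1,1],
\end{equation}
with $x(t,\cdot)\in L^2([-1,1],\R^n)$, $A\in L^\infty([-1,1],\R^{n\times n})$,
and $B\in L^2([-1,1],\R^{n\times q})$.

\subsection{The Legendre-Moment System}

Let $p_0,p_1,\ldots$ be the orthonormal Legendre polynomials. The transform
$\mathcal{L}x=\bigl(\int_{-1}^1p_kx\,\dd\beta\bigr)_{k\geqslant0}$ is unitary
from $L^2([-1,1],\R^n)$ onto $\ell^2(\R^n)$. We identify the latter with $\ell^2$
and number its coordinates from $0$. If $M_A$ denotes multiplication by $A$, then
$x$ solves \eqref{eq:ensemble} exactly when $m=\mathcal{L}x$ solves
\begin{equation}\label{eq:moment}
  \dot m(t)=\hat Am(t)+\hat Bu(t),\qquad
  \hat A=\mathcal{L}M_A\mathcal{L}^{-1},\quad \hat B=\mathcal{L}B.
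\end{equation}
Both operators are bounded, since $M_A$ and $B$ are.

For an even $b>0$, a matrix $[a_{ij}]$ is \emph{$b$-banded} if $a_{ij}=0$
whenever $|i-j|>b/2$. If its entries are uniformly bounded, it is a sum of $b+1$
bounded weighted shifts, and hence a bounded operator on $\ell^2$.

Suppose that $A$ and $B$ are polynomials of degrees $N_1$ and $N_2$. The blocks
of $\hat A$ and $\hat B$ are $\int p_kp_lA\,\dd\beta$ and $\int p_kB\,\dd\beta$.
Since $p_k$ is orthogonal to all polynomials of lower degree, these blocks vanish
for $|k-l|>N_1$ and for $k>N_2$, respectively. Thus $\hat A$ is banded and
$\hat B$ has finitely many nonzero rows. Moreover, $\hat A$ is Hermitian if every
$A(\beta)$ is symmetric.

\subsection{Duality of Controllability}

The ensemble is \emph{$L^2$-ensemble controllable} if every initial profile can
be brought arbitrarily close to every target, at some finite time, by a piecewise
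constant control. The moment system is \emph{approximately controllable on
$[0,T]$} if the same can be done in $\ell^2$ at the prescribed time $T$ by a
control in $L^\infty$. The following contains
\cite[Theorems~2.5 and~2.7]{NCZL}.

\begin{theorem}\label{thm:duality}
For any $T>0$, the ensemble \eqref{eq:ensemble} is $L^2$-ensemble controllable if
and only if \eqref{eq:moment} is approximately controllable on $[0,T]$.
\end{theorem}

\begin{proof}
The map $\mathcal{L}$ preserves trajectories and distances, so it remains only to
reconcile the times and the control classes, which is classical \cite{Tri}.
Approximate controllability on $[0,T]$ implies ensemble controllability, because
step functions are dense in $L^1$ and $u\mapsto m(T)$ is continuous on $L^1$. If
approximate controllability fails, some unit vector $\eta$ is orthogonal to every
state reachable from $0$ at time $T$. Then $\eta^*e^{s\hat A}\hat B=0$ on
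$[0,T]$, and hence for all $s$, since this function is a convergent power series.
Every trajectory from $0$ therefore stays orthogonal to $\eta$ and cannot
approach it.
\end{proof}

\section{Approximation via Truncated Moment Systems}
\label{sec:truncation}

We regard $\R^N$ as the span of the first $N$ coordinates of $\ell^2$, and write
$P_N$ for the orthogonal projection onto it. With $\hat A_N=P_N\hat AP_N$, the
truncation of order $N$ is
\begin{equation}\label{eq:truncated}
  \dot{\bar m}(t)=\hat A_N\bar m(t)+P_N\hat Bu(t),\qquad \bar m(0)=P_Nm(0).
\end{equation}
Note that $\norm{\hat A_N}\leqslant\norm{\hat A}$. The next statement contains
\cite[Theorem~3.1]{NCZL} and needs no band structure.

\begin{theorem}\label{thm:convergence}
Let $\hat A$ and $\hat B$ be bounded. For each $\xi\in\ell^2$, we have
$e^{t\hat A_N}P_N\xi\to e^{t\hat A}\xi$ as $N\to\infty$, uniformly on $[0,T]$. For
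each fixed $u\in L^\infty([0,T],\R^q)$ and $t\in[0,T]$, we have
$\bar m(t)\to m(t)$.
\end{theorem}

\begin{proof}
Since $P_N\to I$ strongly and $\norm{P_N}\leqslant1$, induction on $k$ gives
$\hat A_N^kP_N\xi\to\hat A^k\xi$. For $t\in[0,T]$,
\[
  \norm{e^{t\hat A_N}P_N\xi-e^{t\hat A}\xi}
  \leqslant\sum_{k\geqslant0}\frac{T^k}{k!}\norm{\hat A_N^kP_N\xi-\hat A^k\xi}.
\]
The $k$th term is at most $2\norm{\xi}(T\norm{\hat A})^k/k!$, so the sum tends to
$0$ by dominated convergence. Apply this with $\xi=m(0)$ and $\xi=\hat Bu(\tau)$
in the variation of constants formula. Dominated convergence in $\tau$ gives the
second claim.
\end{proof}

\section{Truncation Error Analysis via Weighted Energy}
\label{sec:error}

From now on, $\hat A=[a_{ij}]$ is any Hermitian $b$-banded matrix with
$\norm{\hat A}\leqslant\Delta$, and $\norm{\hat A}_{\max}=\sup_{i,j}|a_{ij}|$. We
fix $N\geqslant1$ and a free parameter $\chi>1$, and set
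\[
  w=b/2,\qquad c=\frac{\chi+\chi^{-1}}{2},\qquad \omega=c\Delta .
\]

\subsection{Estimation of the Propagator Error}

Group the retained coordinates into blocks of length $w$, counting backward from
the cut, and weight each block by its distance from the cut:
\[
  d_k=\Bigl\lfloor\frac{N-1-k}{w}\Bigr\rfloor\quad(0\leqslant k<N),\qquad
  D=\diag(\chi^{-d_k}).
\]
Let $R=(I-P_N)\hat AP_N$ be the coupling that the truncation discards, viewed as a
map from $\R^N$ to $\ell^2$. Its nonzero entries lie in the square
$N-w\leqslant j<N\leqslant i<N+w$, and $d_j=0$ in these columns. Hence
\begin{equation}\label{eq:R}
  R=RD,\qquad \norm{R}\leqslant w\norm{\hat A}_{\max},
\end{equation}
where the inequality is the Frobenius bound.

\begin{lemma}\label{lem:key}
For all $t\geqslant0$ and $\xi\in\R^N$,
\[
  \norm{(e^{t\hat A}-e^{t\hat A_N})\xi}\leqslant
  V(t,\xi):=te^{\omega t}\norm{R}\,\norm{D\xi}.
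\]
\end{lemma}

\begin{proof}
Put $G=D\hat A_ND^{-1}$ and $J=\diag\bigl((-1)^{d_k}\bigr)$. Then
\begin{equation}\label{eq:identity}
  \frac{G+G^*}{2}=\frac{c+1}{2}\,\hat A_N-\frac{c-1}{2}\,J\hat A_NJ .
\end{equation}
Indeed, $a_{ij}\neq0$ forces $|d_i-d_j|\leqslant1$, and the $(i,j)$ entry of each
side is $a_{ij}$ when $d_i=d_j$ and $ca_{ij}$ when $|d_i-d_j|=1$. As $J$ is
unitary, the right side has norm at most
$\frac{c+1}{2}\Delta+\frac{c-1}{2}\Delta=\omega$.

Let $y(s)=e^{s\hat A_N}\xi$. The vector $z=Dy$ solves $\dot z=Gz$, so
$\frac{\dd}{\dd s}\norm{z}^2=z^*(G+G^*)z\leqslant2\omega\norm{z}^2$. Gr\"onwall's
inequality gives
\[
  \norm{Dy(s)}\leqslant e^{\omega s}\norm{D\xi}.
\]
Also $\dot y=\hat Ay-Ry$ and $R=RD$, so variation of constants gives
\[
  e^{t\hat A}\xi-y(t)=\int_0^te^{(t-s)\hat A}RDy(s)\,\dd s .
\]
Since $\norm{\hat A}\leqslant\omega$, the integrand has norm at most
$e^{\omega(t-s)}\norm{R}\,e^{\omega s}\norm{D\xi}$, and the claim follows.
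\end{proof}

\subsection{The Error Bound for Control Design}

We now recall the quantities in the bound of \cite{NCZL}. With
$\rho=\chi^{-2/b}$, they are
\begin{gather*}
  K(t)=\frac{2\chi}{\chi-1}e^{\omega t},\qquad
  \bar K(t)=b(b+2)\,t\,\norm{\hat A}_{\max}
     \Bigl(\frac{\chi}{\chi-1}\Bigr)^2e^{\omega t},\\
  L_N(\xi)=\sum_{k=0}^{N-1}|\xi_k|\rho^{N-k},\qquad
  [Q(t)]_{ij}=\bar K(t)\rho^{2N-i-j-b/2}\quad(1\leqslant i,j\leqslant N),\\
  W(t,\xi)=\Bigl(\norm{Q(t)|\xi|}^2
     +\frac{K(t)^2L_N(\xi)^2}{1-\rho^2}\Bigr)^{1/2},
\end{gather*}
where $|\xi|$ is the column vector with entries $|\xi_0|,\ldots,|\xi_{N-1}|$.
Given a control $u$ and a target $m_F$, let $\bar m_F=\bar m(T)$ be the state that
the truncated system reaches. For $F=V$ or $F=W$, put
\[
  \mathcal{E}[F]=F(T,\bar m(0))+\int_0^TF(T-\tau,\hat Bu(\tau))\,\dd\tau
  +e^{T\norm{\hat A}}\norm{m(0)-\bar m(0)}+\norm{\bar m_F-m_F}.
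\]
The bound $E_N(T,u)$ of \cite{NCZL} is $\mathcal{E}[W]$. It is defined when
$\hat B$ takes values in $\R^N$, which is assumed there and holds for all large
$N$ if $\hat B$ has finitely many nonzero rows.

\begin{theorem}\label{thm:main}
Let $\hat A$ be Hermitian and $b$-banded with $\norm{\hat A}\leqslant\Delta$, and
let $P_N\hat B=\hat B$. For all $m(0),m_F\in\ell^2$, all
$u\in L^\infty([0,T],\R^q)$, and all $\chi>1$, the solution of
$\dot m=\hat Am+\hat Bu$ satisfies
\[
  \norm{m(T)-m_F}\leqslant\mathcal{E}[V]\leqslant\mathcal{E}[W]=E_N(T,u).
\]
Moreover, $V\leqslant W/(2(b+2))$ pointwise.
\end{theorem}

\begin{proof}
Subtracting the variation of constants formulas for $m$ and $\bar m$ gives
\begin{align*}
  m(T)-m_F={}&(e^{T\hat A}-e^{T\hat A_N})\bar m(0)
   +\int_0^T\bigl(e^{(T-\tau)\hat A}-e^{(T-\tau)\hat A_N}\bigr)
       \hat Bu(\tau)\,\dd\tau\\
  &+e^{T\hat A}\bigl(m(0)-\bar m(0)\bigr)+(\bar m_F-m_F).
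\end{align*}
The first inequality now follows from Lemma~\ref{lem:key}.

To compare $V$ with $W$, the last entry of $Q(t)|\xi|$ suffices. Since
$wd_k\geqslant N-1-k-w$, we have $\chi^{-d_k}=\rho^{wd_k}\leqslant\rho^{N-1-k-w}$.
Together with \eqref{eq:R}, this yields
\[
  W(t,\xi)\geqslant\bar K(t)\sum_{k=0}^{N-1}\rho^{N-1-k-w}|\xi_k|
  \geqslant\bar K(t)\norm{D\xi}\geqslant2(b+2)\,V(t,\xi). \qedhere
\]
\end{proof}

For a moment system that comes from an ensemble, $\mathcal{L}$ is an isometry, so
the theorem also bounds $\norm{x(T,\cdot)-x_F}_{L^2}$ with
$x_F=\mathcal{L}^{-1}m_F$.

\begin{remark}[The decay rate]\label{rem:rate}
The rate $\rho=\chi^{-2/b}$ is the one derived in \cite[Appendix~B]{NCZL}.
Section~4 of that paper quotes it as $\rho=\chi^{-1}$. This is the same for
$b=2$, but it cannot be used in general. Take $b=4$, with $a_{ij}=1$ for
$|i-j|=2$ and $a_{ij}=0$ otherwise, so that $\Delta=2$ is admissible. Let $N=6$,
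$u=0$, $m(0)=(1,0,0,\ldots)$, and $m_F=\bar m(T)$. Coordinate $6$ of $m(T)-m_F$ is
at least $T^3/6$, by the exponential series. With $\rho=\chi^{-1}=T$, however,
$\omega T=1+T^2$ and $E_6=W(T,m(0))=O(T^4)$ as $T\to0$.
\end{remark}

\begin{remark}[Time-varying systems]
The identity \eqref{eq:identity} holds at each instant separately. Let $\hat A(t)$
be norm-continuous, Hermitian, and $b$-banded, with
$\norm{\hat A(t)}\leqslant\Delta$. The proof of Lemma~\ref{lem:key} then applies
unchanged, with transition operators in place of exponentials and
$\sup_t\norm{R(t)}$ in place of $\norm{R}$.
\end{remark}

\begin{example}
For the scalar ensemble $\dot x=\beta x+u$, we have $b=2$ and $\Delta=1$, and the
Legendre recurrence gives $\norm{R}=N/\sqrt{4N^2-1}\leqslant1/\sqrt3$. The input
enters along $e_0=(1,0,0,\ldots)$, for which $\norm{De_0}=\chi^{-(N-1)}$. For
$0<t<2(N-1)$, the choice $\chi=2(N-1)/t$ in Lemma~\ref{lem:key} gives
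\[
  \norm{(e^{t\hat A}-e^{t\hat A_N})e_0}\leqslant
  \frac{t}{\sqrt3}\Bigl(\frac{et}{2(N-1)}\Bigr)^{N-1}
  \exp\Bigl(\frac{t^2}{4(N-1)}\Bigr).
\]
\end{example}

\section{Conclusion}

For a bounded Hermitian banded moment system, the truncation error is driven by
the last $b/2$ retained coordinates, and one weighted energy estimate controls
them. This proves the error bound of \cite{NCZL} by elementary means. The smaller
quantity $\mathcal{E}[V]$ also requires no sampling of the ensemble, so it can
replace $E_N$ as the stopping criterion in the design algorithm of that paper.

\end{document}
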